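# Worst-Case Cost of Distributed Actions on a Spin Shared by Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong and Baillieul found the least energy with which two non-communicating agents can realize a target matrix through a bilinear input-output system. One of their motivating systems, a spin governed by the Bloch equation, is not of this type. We let $r\ge2$ agents rotate a common spin, each about a fixed axis, and ask for the worst-case average energy needed to realize a table of rotations indexed by their choices. If every agent has $n$ choices and the axes are not all parallel, the energy without communication is of order $n^{\lambda_r}$, where
$$\lambda_r=2r+1-\min_{q\in\{1,2,\dots\}}\Big(q+\frac{r+1}{q}\Big).$$
The slope of this exponent changes at $r=5,11,19,\dots$. We also find the order of the energy for every number of bits broadcast before open-loop control begins and, under a generic condition on the axes, for unequal numbers of choices. The upper and lower bounds agree up to factors depending only on $r$ and the axes.

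## I. INTRODUCTION

Control communication complexity was introduced in [1] and [2] to study agents who drive one system to an output determined by their private choices. In [3], Wong and Baillieul expressed the minimum energy of two silent agents through the singular values of the target matrix, assuming a bilinear input-output mapping. For the Brockett-Heisenberg (B-H) system, an $n$-by-$n$ Hadamard target costs order $n^{3/2}$. They observed that the B-H system approximates small motions of the Bloch equation on $SO(3)$, and they deferred the case of more than two agents.

This paper asks what distributed action costs on the spin itself, and how the answer depends on the size of the team.

A simple example shows that singular values no longer decide the matter. Let Alice and Bob choose strings $i,j$ of $\log_2 n$ bits, and let the target be a rotation through $\pi\sum_l i_lj_l$ about the $z$-axis. Modulo $2\pi$ this is a Hadamard pattern. It is also a product of $\log_2n$ two-by-two targets, so its cost is only $O(\log^2n)$. A lower bound must allow for such wrapping, and for every use of noncommutativity.

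We determine the worst-case cost up to a constant factor. For $r$ silent agents with $n$ choices each and axes that are not all parallel, it is of order $n^{\lambda_r}$:

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $\lambda_r$ | 3/2 | 3 | 9/2 | 6 | 23/3 | 28/3 | 16 | 71/4 |

The second through fifth agents each add $3/2$ to the exponent. The next six each add $5/3$, the next eight each add $7/4$, and so on. In the protocols attaining these orders, the agents work on nested time scales. The fastest $q\approx\sqrt r$ make small rotations, and the others make rotations of order one. The same integer $q$ determines the value of a communicated bit.

The closest multi-agent work is that of Guo, Wong and Liu [4]. They use the same cost for linear systems, where only additive tables are realizable. Discrete relatives of our problem count pulses or gates: row-column addressing of qubit arrays [5], and computation with a single qubit [6]. For the lower bound, the closest work is that of Liu and Zheng [7], who cover balls in $U(2^N)$ by truncating Dyson series and obtain the exponential growth rate of the diameter in Nielsen's geometry.

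Our construction combines composite rotations, as used in ensemble control [8], with Kashin representations [9], [10]. Our lower bound is a counting argument. It draws on Maurey's empirical method [11], random sampling of Hamiltonians [12], and multilevel Monte Carlo [13]. Its main additional ingredient is an unbiased description of a trajectory in which the interactions among $s$ agents are corrected on a time scale depending on $s$.

Section II gives the model. Section III constructs exact composite rotations, and Section IV decomposes the motion by coalitions of agents. Section V bounds the set of tables reachable with given energy. The main theorems are in Section VI, and Section VII concludes.

## II. THE BASIC MODEL

For a unit vector $\mathbf a\in\mathbb R^3$, write $\Omega_{\mathbf a}\mathbf v=\mathbf a\times\mathbf v$ and $R_{\mathbf a}(\theta)=\exp(\theta\Omega_{\mathbf a})$. Agent $p$ has a unit axis $\mathbf a_p$ and a private choice $i_p\in\{1,\dots,n_p\}$, where $n_1\ge\dots\ge n_r$ and $r\ge2$. The system is
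$$\dot X=\Big(\sum_{p=1}^r u_p(i_p,t)\,\Omega_{\mathbf a_p}\Big)X,\qquad X(0)=I,\quad 0\le t\le1.\tag{2.1}$$
Two agents using the $y$- and $x$-axes give the Bloch equation of [3].

A *box* is a product $\mathcal I=\mathcal I_1\times\dots\times\mathcal I_r$ of sets of choices, and an *array* is a function on a box. A *single round protocol* on $\mathcal I$ assigns a control $u_p(i_p,\cdot)\in L^2[0,1]$ to each $i_p\in\mathcal I_p$. Its *outcome* is the array $X(1)$.

**Definition 2.1.** In a *$b$-bit protocol*, the agents first broadcast at most $b$ bits in total over a side channel, following a deterministic protocol tree. This partitions their joint choices into at most $2^b$ boxes. They then run a single round protocol on the selected box. The *cost* is the average of $\sum_p\int_0^1u_p^2\,dt$ over all joint choices.

These are the two-phase protocols of [3], with each bit counted once. The agents do not observe the state.

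A *target* $\mathbf H$ assigns a rotation to every joint choice. Let $\hat C_b(\mathbf H)$ be the infimum cost of the $b$-bit protocols with outcome $\mathbf H$, and put
$$W_b=\sup_{\mathbf H}\hat C_b(\mathbf H).$$
For matrices, $|\cdot|$ is the Frobenius norm. The distance between two arrays is
$$d(Y,Z)=\operatorname{avg}_i\min\{1,|Y(i)-Z(i)|\}.$$

**Definition 2.2.** The axes are *nondegenerate* if $\mathbf a_r\times(\cdots\times(\mathbf a_2\times\mathbf a_1))\ne0$.

Generic axes are nondegenerate. So is the Bloch equation with agent 1 on one channel and all other agents on the other channel.

The answer is expressed through
$$P_1=1,\qquad P_s=n_2n_3\cdots n_s,\qquad K=\max\{1,2^{-b}P_r\},$$
$$\Psi=\max_{2\le s\le r}\frac{K^{2-1/s}}{(P_1P_2\cdots P_{s-1})^{2/s}}.\tag{2.2}$$
From now on, $q$ is the least maximizing index in (2.2). Put $h=\sqrt\Psi/K$ and $G_s=\sqrt K\,h^sP_1\cdots P_{s-1}$.

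**Lemma 2.1.** *We have $G_s\ge1$ for $2\le s\le r$, and $G_q=1$. Moreover, $hP_s\le1$ for $s<q$, and $hP_s\ge1$ for $q\le s<r$.*

*Proof:* By (2.2), $h=\max_s(\sqrt KP_1\cdots P_{s-1})^{-1/s}$. This gives the first assertion and $h\le1$. The rest follows because $G_{s+1}=hP_sG_s$ and $P_s$ is nondecreasing. ∎

## III. EXACT COMPOSITE ROTATIONS

An array is *performed in time $T$* if it equals $X(T)$ for controls on $[0,T]$ with all $|u_p|\le1$. Rescaling time then realizes it at cost at most $rT^2$. Times add under products of arrays. If two axes are not parallel, Chow's theorem and compactness show that every fixed rotation can be performed in bounded time.

The first lemma replaces the area rule by an exact identity.

**Lemma 3.1.** *Let $\mathbf a,\mathbf w$ be unit vectors with $\sigma=|\mathbf a\times\mathbf w|>0$, and let $0<\beta\le1$. Put $\mathbf w'=\mathbf a\times\mathbf w/\sigma$, $\rho=\sigma\sin\beta$ and $\mathbf w_\pm=R_{\mathbf a}(\pm\beta)\mathbf w$. If $|\theta|\le\rho$, there are $\xi,\nu$ with $|\xi|,|\nu|\le|\theta|/\rho$ such that, for both signs,*
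$$R_{\mathbf w_\pm}(\xi)\,R_{\mathbf w_\mp}(\nu)\,R_{\mathbf w_\pm}(\xi)=R_{\mathbf w'}(\pm\theta).$$

*Proof:* By Rodrigues' formula, $\mathbf w_\pm=\bar\rho\,\mathbf e\pm\rho\,\mathbf w'$, where $\bar\rho=\sqrt{1-\rho^2}$ and $\mathbf e\perp\mathbf w'$ is a unit vector. The rotation $R_{\mathbf e}(\pi)$ exchanges $\mathbf w_\pm$ and reverses $\mathbf w'$. It therefore suffices to treat the upper sign.

Represent $R_{\mathbf v}(2\phi)$ by the quaternion $\exp(\phi\mathbf v)$. The vector $\mathbf f=\bar\rho\,\mathbf w'-\rho\,\mathbf e$ is orthogonal to $\mathbf w_+$, and
$$\mathbf w'=\rho\,\mathbf w_++\bar\rho\,\mathbf f,\qquad \mathbf w_-=(1-2\rho^2)\mathbf w_+-2\rho\bar\rho\,\mathbf f.$$
Set $\phi=\theta/2$ and $\psi=-\arcsin(\sin\phi/(2\rho))$, so that $|\psi|\le|\theta|/(2\rho)$. Then
$$\exp(\phi\mathbf w')=\zeta_1+\bar\rho\sin\phi\,\mathbf f,\qquad \exp(\psi\mathbf w_-)=\zeta_2+\bar\rho\sin\phi\,\mathbf f,$$
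with $\zeta_1,\zeta_2\in\mathbb R+\mathbb R\mathbf w_+\cong\mathbb C$. These two numbers have equal moduli, and their arguments are bounded by $|\phi|$ and $|\psi|$. Hence $\zeta_1=\exp(\xi\mathbf w_+)\zeta_2$ with $|\xi|\le|\phi|+|\psi|$. Since $\mathbf f$ anticommutes with $\mathbf w_+$,
$$\exp(\xi\mathbf w_+/2)\exp(\psi\mathbf w_-)\exp(\xi\mathbf w_+/2)=\exp(\phi\mathbf w').$$
Take $\nu=2\psi$. ∎

The next lemma is a known form of Kashin's theorem [9], [10]. Appendix A gives a short proof.

**Lemma 3.2.** *There are $\gamma_1,\dots,\gamma_{16m}\in\{\pm1\}^m$ such that every point of $[-1,1]^m$ equals $\sum_l\theta_l\gamma_l$ with all $|\theta_l|\le m^{-1/2}$.*

Say that the team has *capability $(\mathbf w,\delta,T)$ at order $s$* if it can perform $R_{\mathbf w}(F)$ in time $T$ for every real array $F(i_1,\dots,i_s)$ with $|F|\le\delta$.

**Proposition 3.1.** *Suppose the team has capability $(\mathbf w,\delta,T)$ at order $s$, with $\delta\le1$. Suppose agent $s+1$ has $m$ choices and $\sigma=|\mathbf a_{s+1}\times\mathbf w|>0$. Then for $0<\beta\le1$ the team has capability*
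$$\big(\mathbf a_{s+1}\times\mathbf w/\sigma,\ \sqrt m\,\beta\delta,\ C_\sigma m(T+\beta)\big)$$
*at order $s+1$, where $C_\sigma$ depends only on $\sigma$.*

*Proof:* Use the notation of Lemma 3.1 with $\mathbf a=\mathbf a_{s+1}$. If $|F|\le\sqrt m\rho\delta$, Lemma 3.2 gives
$$F=\sum_l\theta_l(i_1,\dots,i_s)\,\gamma_l(i_{s+1}),\qquad|\theta_l|\le\rho\delta.$$
Lemma 3.1 supplies arrays $\xi_l,\nu_l$ that are bounded by $\delta$ and do not depend on $i_{s+1}$. A factor such as
$$R_{\mathbf w_\pm}(\xi_l)=R_{\mathbf a}(\pm\beta)R_{\mathbf w}(\xi_l)R_{\mathbf a}(\mp\beta)$$
takes time $T+2\beta$, and agent $s+1$ can select the sign $\gamma_l(i_{s+1})$. Thus $R_{\mathbf w'}(\theta_l\gamma_l)$ takes time $3(T+2\beta)$. The product over $l$ is $R_{\mathbf w'}(F)$. Since $\rho\ge\sigma\beta/2$, repeating this $\lceil2/\sigma\rceil$ times gives the stated amplitude. ∎

## IV. COALITION REPRESENTATION OF THE MOTION

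In this section and the next, $C$ denotes constants depending only on $r$. Fix a box and a single round protocol. For a possibly random array $Y$, define
$$\langle Y\rangle(i)=(\mathbb E|Y(i)|^2)^{1/2},\qquad \|Y\|=(\operatorname{avg}_i\langle Y\rangle^2)^{1/2},\qquad \|Y\|_\infty=\max_i\langle Y\rangle.$$
If $Y$ and $Z$ are independent, then $\langle YZ\rangle\le\langle Y\rangle\langle Z\rangle$.

Write $U_p(t)=u_p(\cdot,t)\Omega_{\mathbf a_p}$. Assume that time has been reparametrized so that
$$\|U_p(t)\|\le1\quad\text{for all }p\text{ and almost all }t.\tag{4.1}$$
This bounds only an average over the choices. Individual controls may be much larger.

For a set $S$ of agents and a time interval $J$, let $X^S$ be the transition matrix over $J$ when only the agents in $S$ act. Define $D^S$ by Möbius inversion:
$$D^S=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}X^Q,\qquad X^S=\sum_{Q\subseteq S}D^Q.$$
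The array $D^S$ depends only on the choices of the agents in $S$. If one prime marks the later half of $J$ and two primes mark the earlier half, then $X^S=X'^SX''^S$ gives
$$D^S=\sum_{A\cup B=S}D'^AD''^B.\tag{4.2}$$
For disjoint $A,Q$, put $D^{A,Q}=\sum_{B:\,B\setminus A=Q}D^B$. In particular, $D^{A,\emptyset}=X^A$.

**Lemma 4.1.** *If $Y$ depends only on the choices in $A$ and $1\le k\le|Q|$, then $\|YD^{A,Q}\|$ and $\|D^{A,Q}Y\|$ are at most $2^r\|Y\|\,|J|^k$.*

*Proof:* We have $D^{A,Q}=\sum_{B\subseteq Q}(-1)^{|Q\setminus B|}X^{A\cup B}$. Fix $Q_0\subseteq Q$ of size $k$. This expression is a signed sum of at most $2^r$ mixed differences in the agents of $Q_0$.

Multiply the control of each $p\in Q_0$ by a parameter in $[0,1]$. Each mixed difference is the integral of the mixed derivative in these parameters. By variation of constants, that derivative is an integral over $J^k$ of products of rotations and one factor $U_p(t_p)$ for each $p\in Q_0$. Hence
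$$|D^{A,Q}|\le2^r\prod_{p\in Q_0}\int_J|U_p|\,dt.$$
These $k$ factors and $Y$ depend on disjoint sets of coordinates. Now apply (4.1) and Minkowski's inequality. ∎

An *estimate on $J$* is a family of square-integrable random arrays $\hat D^S$ such that $\hat D^\emptyset=I$, $\mathbb E\hat D^S=D^S$, and $\hat D^S$ depends only on the choices in $S$. Its errors are
$$\Delta^S=\hat D^S-D^S,\qquad\Delta^{\rm lo}=\sum_{|S|<q}\Delta^S,\qquad\Delta^{\rm hi}=\sum_{|S|\ge q}\Delta^S.$$

We measure $\Delta^{\rm hi}$ with the function $\varphi(v)=\sqrt{\ln(1+3v^2)}$. It is increasing, and $\varphi(v)/v$ is decreasing. Hence $\varphi$ is subadditive, $\varphi(xv)\le x\varphi(v)$ for $x\ge1$, and $\min\{1,v\}\le\varphi(v)\le\sqrt3\,v$.

To *round an array to mesh $\eta$* is to replace each real entry, independently and without changing its mean, by an adjacent multiple of $\eta$. This moves each matrix by at most $3\eta$.

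Estimates will be sent to a decoder who knows the box and the numerical parameters but not the protocol. Integers are written in self-delimiting unary. An array $Z$ of $N$ integer matrices then takes at most $CN(1+\|Z\|)$ bits in expectation.

**Lemma 4.2.** *Suppose all sides of the box are at most $n$, and $|J|=\tau\le1$. Suppose also that $q=2$ or $\tau\sqrt n\le1/4$. Then there is an estimate on $J$, decodable from a message of expected length at most $Cn$, such that*
$$\|\Delta^S\|\le C\tau^{|S|}\quad(|S|<q),\qquad\|\varphi(\langle\Delta^{\rm hi}\rangle)\|\le C\tau^q.$$

The proof is in Appendix B.

## V. SINGLE ROUND PROTOCOLS: SIZE OF THE REACHABLE SET

The lower bounds rest on the following covering estimate, which holds for arbitrary axes.

**Proposition 5.1.** *For every $r$ and $\epsilon>0$ there are $c,K_0>0$ with the following property. Let $K\ge K_0$, and let $\mathcal I$ be a box with $|\mathcal I_1|\le2n_2$. Then there is a set of at most $\exp(\epsilon n_2K)$ arrays of rotations such that every single round protocol on $\mathcal I$ of cost at most $c\Psi$ has its outcome within distance $\epsilon$ of this set.*

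*Proof:* We describe each outcome approximately by a short random message.

*Step 1: Parameters.* Let $\kappa\le1/8$ be a small number, to be fixed in terms of $r$ and $\epsilon$. No constant $C$ depends on it. Put $K_0=1/\kappa$, $c=\kappa^4/8$ and $\tau=\kappa h$. Let $M$ be the power of two in $(\kappa K/2,\kappa K]$.

The function $\chi(t)=(\sum_p\|U_p(t)\|^2)^{1/2}$ has integral at most $\sqrt{2c\Psi}<M\tau$. Take as new time the integral of $\chi$ plus a suitable positive constant. The protocol then runs on $[0,M\tau]$ and satisfies (4.1).

For $1\le s<q$ put $j_s=\lceil\log_2P_s\rceil$ and $z_s=2^{j_s}\tau$. For $1\le s\le q$ put $g_s=\tau z_1\cdots z_{s-1}$. Lemma 2.1 gives
$$\tau=z_1\le\dots\le z_{q-1}\le2\kappa,\qquad\tau^s\le g_s,\qquad\sqrt M\,g_q\le2\kappa.\tag{5.1}$$
If $q\ge3$, then $\tau\sqrt{2n_2}\le\sqrt2\,\kappa hP_2\le1/4$. Lemma 4.2 therefore applies with $n=2n_2$.

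For integers $j\ge0$ and $1\le s<q$, define
$$\eta_s(j)=2^{j/2}g_s\,2^{-(q+1-s)(j-j_s)_+},\qquad\omega_j=\sum_{a=1}^{q-1}2^{-|j-j_a|/2},$$
$$\theta_s(j)=\min\{\omega_j2^{j/2}g_s,\ \eta_s(j)\},\qquad\theta_q(j)=\omega_j2^{j/2}g_q.$$
Then $\omega_j\le r$ and $\sum_j\omega_j\le6r$. For $1\le a<s\le q$ we have
$$\eta_a(j)(2^j\tau)^{s-a}\le\theta_s(j),\qquad\omega_j\,\eta_a(j)\,z_a^{s-a}\le r\,\theta_s(j).\tag{5.2}$$
Both inequalities use $g_az_a^{s-a}\le g_s$ and $j_a\le j_s$. For the first, the left side is at most $2^{j/2}g_s$ times a factor equal to $2^{-(s-a)(j_a-j)}$ if $j\le j_a$, and to $2^{-(q+1-s)(j-j_a)}$ otherwise. The second is immediate, and it also holds for $a=s<q$.

*Step 2: The estimates.* The dyadic intervals of length $2^j\tau$ form *level $j$*. On each of them we first build a provisional estimate $\tilde D$. At level 0 it comes from Lemma 4.2. At higher levels it is formed from the final estimates on the two halves:
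$$\tilde D^S=\sum_{A\cup B=S}\hat D'^A\hat D''^B.$$

If $1\le|S|=s<q$ and $j\ge j_s$, we *refresh* this component: the final $\hat D^S$ is a new rounding of the true $D^S$ to mesh $\eta_s(j)$. Otherwise $\hat D^S=\tilde D^S$.

All random draws are independent, so estimates on disjoint intervals are independent. By (4.2) and induction, all estimates are unbiased.

*Step 3: Small coalitions.* Let $e_s(j)$ be the largest $\|\Delta^S\|$ at level $j$ with $|S|=s$. We prove by induction on $j$ that
$$e_s(j)\le L_s\,\eta_s(j)\qquad(1\le s<q).\tag{5.3}$$
Here $L_0=1$ and $L_s=C_1L_{s-1}^2$, with $C_1\ge3$ large in terms of $r$. We require $\kappa L_r^2\le1$. Within this step, $C$ does not depend on $C_1$. Level 0 follows from Lemma 4.2 and the rounding bound.

Assume (5.3) up to level $j$. At level $j$ it implies
$$\|\Delta^S\|_\infty\le2L_s\,z_s^s\,2^{-|j-j_s|/2}\qquad(1\le|S|=s<q).\tag{5.4}$$
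For $s=1$ this holds because the component is refreshed at every level. For $s\ge2$, the array has at most $2n_2P_s\le2\cdot4^{j_s}$ distinct entries, so $\|\Delta^S\|_\infty\le2^{j_s+1}\|\Delta^S\|$. Also,
$$\eta_s(j)\le2^{j_s/2}g_s2^{-|j-j_s|/2},\qquad g_s\le\tau^2z_s^{s-2}=4^{-j_s}z_s^s.$$
Together these give (5.4).

We next bound two kinds of products at level $j$. If $|A|=a<s\le\min\{q,a+|Q|\}$, then Lemma 4.1 and (5.2) give
$$\|\Delta'^AD''^{A,Q}\|,\ \|D'^{A,Q}\Delta''^A\|\le CL_a\theta_s(j).\tag{5.5}$$

Now let $A,B$ be nonempty, with larger size $a<q$ and smaller size $a'$. Apply (5.3) to the larger set and (5.4) to the smaller. By independence,
$$\|\Delta'^A\Delta''^B\|\le2L_a^2\,\omega_j\eta_a(j)\,z_{a'}^{a'}\le\begin{cases}CL_a^2\,\theta_s(j)&\text{if }a<s\le\min\{q,|A\cup B|\},\\ C\kappa L_a^2\,\theta_a(j)&\text{always.}\end{cases}\tag{5.6}$$
The first case uses $s-a\le a'$, which implies $z_{a'}^{a'}\le z_a^{s-a}$.

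For $|S|=s<q$, the provisional error at level $j+1$ is
$$\begin{aligned}\tilde D^S-D^S={}&\Delta'^SX''^S+X'^S\Delta''^S\\&+\sum_{\emptyset\ne A\subsetneq S}\big(\Delta'^AD''^{A,S\setminus A}+D'^{A,S\setminus A}\Delta''^A\big)+\sum_{A\cup B=S}\Delta'^A\Delta''^B.\end{aligned}$$
The first two terms are independent and centered, and multiplication by a rotation preserves norms. By (5.5) and (5.6),
$$\|\tilde D^S-D^S\|\le\sqrt2\,e_s(j)+CL_{s-1}^2\,\theta_s(j).\tag{5.7}$$

If $j+1\ge j_s$, refreshing gives $e_s(j+1)\le3\eta_s(j+1)$. Otherwise this component has not yet been refreshed, and iterating (5.7) gives
$$2^{-(j+1)/2}e_s(j+1)\le C\tau^s+CL_{s-1}^2\,g_s\sum_l\omega_l\le L_sg_s$$
for large enough $C_1$. This proves (5.3). The $L_s$ are henceforth absorbed into $C$.

*Step 4: Large coalitions.* These components are never refreshed. At level $j+1$ write $\Delta^{\rm hi}=\Gamma+\Sigma$, where
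$$\Gamma=\Delta'^{\rm hi}X''+X'\Delta''^{\rm hi}+\big(\Delta'^{\rm hi}\Delta''^{\rm hi}+\Delta'^{\rm hi}\Delta''^{\rm lo}+\Delta'^{\rm lo}\Delta''^{\rm hi}\big)$$
and $X',X''$ are the transition matrices of the whole team. The remainder $\Sigma$ consists of terms covered by (5.5) and (5.6) with $s=q$. Thus $\|\Sigma\|\le C\theta_q(j)$.

At each entry, the first term, the second term and the bracket in $\Gamma$ are mutually orthogonal, because the errors on the two halves are independent and centered. Put $v'=\langle\Delta'^{\rm hi}\rangle$ and $v''=\langle\Delta''^{\rm hi}\rangle$. By (5.4), $\|\Delta^{\rm lo}\|_\infty\le C\omega_j$ on both halves. Hence, with $x=1+C\omega_j$,
$$\langle\Gamma\rangle^2\le x^2(v'^2+v''^2)+3v'^2v''^2.$$
It follows that $1+3\langle\Gamma\rangle^2\le(1+3x^2v'^2)(1+3x^2v''^2)$, and so
$$\varphi(\langle\Gamma\rangle)^2\le x^2\big(\varphi(v')^2+\varphi(v'')^2\big).$$

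Let $f(j)$ be the largest value of $\|\varphi(\langle\Delta^{\rm hi}\rangle)\|$ at level $j$. Subadditivity of $\varphi$ gives
$$f(j+1)\le\sqrt2\,(1+C\omega_j)f(j)+C\omega_j2^{j/2}g_q.$$
Since $f(0)\le Cg_q$ and $\sum_j\omega_j\le6r$, we obtain $f(j)\le C2^{j/2}g_q$.

On the whole interval, put $\hat X=\sum_S\hat D^S$. By (5.1) and (5.4),
$$\mathbb E\,d(\hat X,X)\le f(\log_2M)+\|\Delta^{\rm lo}\|\le C\kappa.\tag{5.8}$$

*Step 5: The message.* The provisional estimates at level 0 take at most $Cn_2M$ bits in expectation. The decoder can form the products itself.

For each refresh at level $j$, send the integer array
$$\hat D^S/\eta_s(j)-\lfloor\tilde D^S/\eta_s(j)\rfloor.$$
Its norm is at most $C$. For $j=0$ this follows from Lemma 4.2. For $j>0$ it follows from (5.3), (5.7) and $\eta_s(j-1)\le C\eta_s(j)$. The array has at most $2n_2P_s$ entries, and level $j$ has $2^{-j}M$ intervals. The total expected length is therefore at most
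$$Cn_2M+C\sum_{s<q}\sum_{j\ge j_s}2^{-j}Mn_2P_s\le Cn_2M\le C\kappa n_2K.$$

By Markov's inequality and (5.8), some message has length at most $C\kappa n_2K$ and decodes to within $C\kappa$ of $X$. The decoder is the same for all protocols. Hence $\exp(C\kappa n_2K)$ balls of radius $C\kappa$ cover all the outcomes. Doubling the radius lets us center the balls at outcomes. Finally, take $\kappa$ small enough. ∎

## VI. COST OF DISTRIBUTED ACTION AND THE VALUE OF A BIT

We can now state the main result.

**Theorem 6.1.** *Suppose the axes are nondegenerate. For all $n_1\ge\dots\ge n_r\ge1$ and all integers $b\ge0$,*
$$c\,\Psi\le W_b\le C\,\Psi,$$
*where $\Psi$ is given by (2.2), $c>0$ depends only on $r$, and $C$ depends only on $r$ and the axes. The lower bound holds for arbitrary axes.*

For equal numbers of choices, the hypothesis can be reduced to the one that is plainly necessary.

**Corollary 6.1.** *Suppose each agent has $n\ge2$ choices and the axes are not all parallel. Put $K=\max\{1,2^{-b}n^{r-1}\}$. Then, up to factors depending only on $r$ and the axes,*
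$$W_b\asymp K^{2-1/q}\,n^{-(q-1)(q-2)/q},$$
*where $q\ge2$ is the least integer with $Kn^2\le n^{q(q+1)}$. In particular, $W_0\asymp n^{\lambda_r}$.*

We derive the lower bound from a stronger statement about approximation. For a probability measure $\mu$ on $SO(3)$, let
$$d_\mu=\min_{Y\in SO(3)}\int\min\{1,|H-Y|\}\,d\mu(H).$$
This is the least expected error of a team that ignores its choices and always produces the same rotation.

**Theorem 6.2.** *For every $r$ and $\epsilon>0$ there are $c,K_0>0$ such that the following holds for arbitrary axes. Suppose $K\ge K_0$ and the entries of $\mathbf H$ are independent with law $\mu$. Then, with probability at least $1-e^{-cn_2K}$, every $b$-bit protocol of cost at most $c\Psi$ has an outcome $X$ with $d(X,\mathbf H)\ge d_\mu-\epsilon$.*

*Proof:* It suffices to prove the bound $d_\mu-5\epsilon$ for $\epsilon<1/5$. Take $K_0>1$, so that $P_r=2^bK$.

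Divide the choices of agent 1 into blocks of between $n_2$ and $2n_2$ elements. This divides the joint choices into *slabs*, each with at least $2^bn_2K$ entries. Call a box inside a slab *large* if it has at least $\epsilon n_2K$ entries. Apply Proposition 5.1 to each large box with $\epsilon^3$ in place of $\epsilon$, and let $c'$ be the resulting cost constant.

Call a slab *exceptional* if, on one of its large boxes, $\mathbf H$ is within distance $d_\mu-\epsilon$ of one of the covering arrays. A slab contains at most $2^{(r+1)n_2}$ boxes. By Hoeffding's inequality, it is exceptional with probability at most
$$2^{(r+1)n_2}\,e^{\epsilon^3n_2K}\,e^{-2\epsilon^3n_2K}.$$
For large $K_0$, Markov's inequality then shows that, with probability at least $1-e^{-\epsilon^3n_2K/2}$, the exceptional slabs contain at most a fraction $\epsilon$ of all entries. Assume this event.

Consider a $b$-bit protocol of cost at most $\epsilon c'\Psi$. Its boxes cut each slab into at most $2^b$ cells, each of which is a box. Cells that are not large contain at most a fraction $\epsilon$ of the entries. The same holds for cells on which the cost exceeds $c'\Psi$.

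Discard these cells and the exceptional slabs. The remaining cells contain at least a fraction $1-3\epsilon$ of the entries. On each of them, the triangle inequality gives $d(X,\mathbf H)\ge d_\mu-2\epsilon$. Averaging completes the proof. ∎

*Proof of Theorem 6.1:* For the lower bound, let $\mu$ be uniform on the identity and one rotation through $\pi$. Then $d_\mu=1/2$, and Theorem 6.2 with $\epsilon=1/4$ settles the case $K\ge K_0$. If $K<K_0$, then $\Psi\le K_0^2$. In that case it is enough to note that a constant rotation through $\pi$ requires $\sum_p\int|u_p|\ge\pi$, and so costs at least $\pi^2/r$.

For the upper bound, we perform every target in time $CKh$. Such a time bound survives deletion of choices. We may therefore enlarge each $n_p$ to a power of two, which changes $\Psi$ by a bounded factor.

Let $k\ge2$ be the least index with $P_k\ge K$. Agents $k+1,\dots,r$ announce their choices, and agent $k$ announces enough bits to leave $K/P_{k-1}$ possibilities. This uses $\log_2(P_r/K)\le b$ bits.

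At order 1, the team has capability $(\mathbf a_1,h,h)$. Apply Proposition 3.1 for $s=1,\dots,k-1$ with $\beta_s=\min\{1,hP_s\}$. Nondegeneracy ensures that the cross products do not vanish. By Lemma 2.1, $\beta_s=hP_s$ for $s<q$ and $\beta_s=1$ for $s\ge q$.

The amplitude at order $s<k$ is
$$\delta_s=\sqrt{P_s}\,h\,\beta_1\cdots\beta_{s-1}.$$
For $s<q$ this is at most $hP_s\le1$. For $s\ge q$ it equals $G_q\sqrt{P_s/K}\le1$. Every application of the proposition is thus legitimate.

Since $\beta_s\le hP_s$, the time at order $s<k$ is at most $ChP_s$. At order $k$ the time is at most $ChK$, and the amplitude is
$$\sqrt K\,h\,\beta_1\cdots\beta_{k-1}=G_{\min\{k,q\}}\ge1.$$

Four repetitions give any array of angles in $[-\pi,\pi]$ about the final axis. Conjugation by a fixed rotation gives the same about a perpendicular axis, with bounded extra time. Euler angles then give every target. Since $Kh\ge1$, the total time is at most $CKh$, and the cost is at most $C\Psi$. ∎

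*Proof of Corollary 6.1:* Here $P_s=n^{s-1}$, so the term with index $s$ in (2.2) is $K^2n^{3-s}(Kn^2)^{-1/s}$. The next term is larger exactly when $Kn^2>n^{s(s+1)}$. This identifies $q$, and $K=n^{r-1}$ gives $\lambda_r$. Since $Kn^2\le n^{r+1}$, it also shows that $r\ge q(q-1)\ge2q-2$.

It remains to weaken the assumption on the axes. Order the agents greedily, keeping the nested cross product nonzero. If this stops before $q$ agents are chosen, then at least $q-1$ unused axes are parallel to one another. In that case, begin instead with an axis not parallel to them, and follow it with $q-1$ of them. Either way, the first $q$ axes are nondegenerate.

All later steps of the construction have $\beta_s=1$. In those steps, agent $s+1$ can imitate any axis by conjugating with fixed rotations. The bounded extra time is absorbed in Proposition 3.1. ∎

Formula (2.2) describes the worst-case exchange between communication and energy. While $K\ge2$ and the maximizing index stays equal to $q$, each further bit divides $\Psi$ by $2^{2-1/q}$. For equal numbers of choices, $q$ can only decrease as bits are spent. The early bits are thus worth nearly a factor of $4$ each in a large team, and the last are worth $2\sqrt2$.

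The upper bounds use bounded controls. Under the hypotheses of Theorem 6.1 or Corollary 6.1, the worst-case minimum time subject to $|u_p|\le1$ is therefore of order $\sqrt\Psi$.

## VII. CONCLUSION

For a spin shared by a fixed number of agents with nondegenerate axes, formula (2.2) gives the worst-case cost of two-phase protocols at every bit budget, up to a constant factor. When $K$ is large, a sufficiently large multiple of $\Psi$ realizes every target exactly. A sufficiently small multiple does scarcely better on a random target than a constant output.

The lower bound is obtained by counting and does not exhibit an explicit hard target. Finding such targets is left open, as are the leading constants, protocols that observe the state, and degenerate axes with unequal numbers of choices.

## APPENDIX A

To prove Lemma 3.2, choose the $\gamma_l$ independently and uniformly. For a unit vector $y$, the variable $y\cdot\gamma_l$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|y\cdot\gamma_l|\ge1/\sqrt3$.

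Let $\varepsilon_l$ be independent random signs. Symmetrization and the contraction inequality for the 1-Lipschitz function $|\cdot|$ (see [14]) give
$$\mathbb E\sup_{|y|=1}\sum_l\big(\mathbb E|y\cdot\gamma_l|-|y\cdot\gamma_l|\big)\le2\,\mathbb E\Big|\sum_l\varepsilon_l\gamma_l\Big|\le8m.$$
Some choice of the $\gamma_l$ therefore satisfies $\sum_l|y\cdot\gamma_l|\ge(16/\sqrt3-8)m\ge m$ for all unit $y$. The left side is the support function of the convex set $\sum_l[-1,1]\gamma_l$. That set thus contains the Euclidean ball of radius $m$, and hence the cube $[-\sqrt m,\sqrt m]^m$. ∎

## APPENDIX B

We prove Lemma 4.2 by Poisson sampling of the Dyson series, a standard Monte Carlo device. Put
$$\alpha_p(i_p)=3\tau+\Big(\tau\int_J|U_p(i_p,t)|^2dt\Big)^{1/2}.$$
By (4.1), $\|\alpha_p\|\le4\tau$. Call the choice $i_p$ *heavy* if $\alpha_p(i_p)>1$. There are no heavy choices when $\tau\sqrt n\le1/4$.

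*Construction.* Give each agent $l$ an independent Poisson process of rate $1/\tau$ on $J$, with $k_l$ points. At each of its points $t$, let $V_{l,t}$ be a rounding of $\tau U_l(t)$ to mesh $\tau$.

For each agent $p$, the points of the other agents cut $J$ into gaps. On each gap $J_0$, let $Z_{p,J_0}$ be a rounding of $X^{\{p\}}(J_0)-I$ to mesh $\tau$.

For a set $Q$ of agents, let $\hat X^{Q,p}$ be the time-ordered product of the factors $I+V_{l,t}$ with $l\in Q\setminus\{p\}$ and, if $p\in Q$, all the factors $I+Z_{p,J_0}$.

To compute its mean, first average over the independent roundings. Then expand the product over subsets of the Poisson points. The expected sum over ordered tuples of points is the corresponding time-ordered integral, since each factor $\tau$ cancels the rate $1/\tau$. The result is the absolutely convergent Dyson series of $X^Q$, expanded about $X^{\{p\}}$ if $p\in Q$ and about $I$ otherwise. Consequently,
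$$\hat D^{S,p}=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}\hat X^{Q,p}$$
has mean $D^S$.

At each entry, take $\hat D^S=\hat D^{S,p}$, where $p$ is the first agent of $S$ with a heavy choice, or the first agent of $S$ if there is none. This depends only on the choices in $S$.

*Errors.* The array $\hat D^{S,p}$ is the sum of those monomials of $\hat X^{S,p}$ in which every agent of $S$ occurs. Thus
$$|\hat D^{S,p}|\le\Big(\prod_{J_0}(1+|Z_{p,J_0}|)-1\Big)\prod_{l\in S\setminus\{p\}}\Big(\prod_t(1+|V_{l,t}|)-1\Big).$$
Since $|Z_{p,J_0}|\le\min\{\alpha_p,6\}$, the first factor is at most $14^k\alpha_p$, where $k=\sum_{l\ne p}k_l$.

Given the numbers $k_l$, the points are independent and uniform, and each $V_{l,t}$ has root mean square at most $\alpha_l$. The remaining factors are conditionally independent. By Minkowski's inequality, their root mean squares are at most
$$(1+\alpha_l)^{k_l}-1\le\alpha_l(2+2\alpha_l)^{k_l}.$$
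Using $\mathbb E\,x^{k_l}=e^{x-1}$, we obtain
$$\langle\Delta^S\rangle\le\langle\hat D^{S,p}\rangle\le C\Big(\prod_{l\in S}\alpha_l\Big)\exp\Big(C\sum_{l\in S\setminus\{p\}}\alpha_l^2\Big).\tag{B.1}$$

If $1\le|S|<q$, then either $S$ is a singleton or there are no heavy choices. The exponential is therefore bounded, and $\|\Delta^S\|\le C\tau^{|S|}$.

For the large coalitions, we claim that at every entry
$$\varphi(\langle\Delta^{\rm hi}\rangle)\le C\sum_{|S|=q}\prod_{l\in S}\alpha_l.\tag{B.2}$$
If at most one coordinate is heavy, the exponential in (B.1) is bounded. Each product is then at most the product of its $q$ largest factors, which gives (B.2).

If two or more coordinates are heavy, then $q=2$. Let $\alpha_*\ge\alpha_{**}>1$ be the two largest values of $\alpha_l$. By (B.1), $\langle\Delta^{\rm hi}\rangle\le Ce^{C\alpha_*^2}$. Hence $\varphi(\langle\Delta^{\rm hi}\rangle)\le C\alpha_*\le C\alpha_*\alpha_{**}$, and (B.2) holds again.

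Taking norms in (B.2) gives the bound $C\tau^q$.

*Message.* Send the number of Poisson points, their agent labels in time order, and one bit per choice marking the heavy ones. Then send the integer arrays $V_{l,t}/\tau$ and $Z_{p,J_0}/\tau$. The times themselves are not needed. The expected number of arrays is at most $C$, and each has at most $n$ entries and norm at most 4. The expected length is therefore at most $Cn$. ∎
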